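# The Price of Monotonicity in Bi-clustering: Convex Programs and Matching Low-Degree Bounds at Every Polynomial Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact bi-clustering of an $n\times N$ matrix of pairwise labels, $N\ge n$, against a monotone adversary, who may only strengthen the evidence for the true bi-clusters. The bi-clusters have equal, known sizes and occupy comparable fractions of the rows and columns. The label weights are sub-Gaussian, and the aspect ratio is polynomial. We give an explicit signal level, a staircase function of the aspect ratio, such that a polynomial-time convex program defeats every monotone adversary once the signal exceeds this level by a squared logarithm. For Gaussian labels and a single bi-cluster, we prove a low-degree lower bound that matches up to logarithmic factors. For a wide range of rectangular shapes, this level is polynomially larger than what a spectral method needs without the adversary. In the low-degree sense, therefore, helpful changes to the data can open a polynomial statistical-computational gap in a recovery problem that had none.

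**Keywords:** bi-clustering, semirandom models, convex optimization, sum of squares, low-degree polynomials

## 1. Introduction

In bi-clustering one observes a label for every pair of a row and a column, and looks for groups of rows that interact with matching groups of columns. The two sides often have very different sizes, as with patients and genes, or nodes and time steps.

Lim, Chen and Xu (2017) solve this problem for general labels by maximizing a weighted objective over a convex set. Their method is *monotone*: if it succeeds, it still succeeds after labels inside the bi-clusters are made more favorable and labels outside less favorable. This is a main reason to prefer convex programs to spectral methods. Their guarantee, however, depends on the longer side of the matrix and the shorter side of a bi-cluster, so it does not improve when columns are added. Spectral methods do improve, by polynomial factors. Is this a weakness of one relaxation, or is it the price of monotonicity?

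We find that part of the loss can be removed, and we give matching evidence that the rest cannot. Suppose a bi-cluster has $K=n/r$ rows and about $N/r$ columns, and its entries are elevated by $\delta$ noise units. Let $t=\delta\sqrt K$ be the signal in one column. Put $m=\min\{n,K^2\}$, and let $k$ be the integer with $m^{k-1}<N\le m^k$. The critical signal is

$$t^*=\min\Big\{\sqrt K,\;\; r^{1/(2k-2)},\;\;\big(r^2m^k/N\big)^{1/(4k)}\Big\},\tag{1}$$

where the middle term is omitted if $k=1$. For bounded $k$ we prove the following.

- For sub-Gaussian weights and any number of equal-size bi-clusters, a semidefinite program of polynomial size recovers them exactly, against all monotone adversaries, when $t\gtrsim t^*\log^2N$ (Theorem 2).
- For Gaussian labels and one bi-cluster, a monotone adversary can hide it from all polynomials of degree $D$ when $t\le t^*/(\sqrt D\log N)$, provided this bound is at least $\log N$ (Theorem 3).
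- For the same Gaussian problem without the adversary, $t\ge\max\{1,(r^2m/N)^{1/4}\}\log N$ suffices in polynomial time (Proposition 4).

For example, let $r=n^{1/3}$ and $N=n^2$. Without an adversary, logarithmic signal suffices. With one, it still suffices for exhaustive search, but the low-degree threshold rises to $n^{1/12}$. The usual singular-value condition asks for $n^{1/6}$.

The lower bound is an unconditional statement about polynomials. For general polynomial-time algorithms it is evidence of hardness, and not a proof.

### 1.1 Related Work

Monotone adversaries go back to Blum and Spencer (1995) and Feige and Kilian (2001). They do not affect exact recovery by maximum likelihood; see Huleihel (2026) for general planted subgraphs. Moitra et al. (2016) showed that they do shift the statistical threshold for weak recovery in the sparse block model. The closest computational result is by Brennan and Bresler (2020). Under a variant of the planted clique conjecture, they show that in the square case the adversary makes *detection* of a dense subgraph as hard as recovery is believed to be. We are not aware of earlier matching bounds under which a monotone adversary moves the computational threshold of *recovery* by a polynomial factor.

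For submatrix localization, Corollary 10 of Lim et al. (2017) requires $\delta^2K^2\gtrsim N\log^3N$. The spectral boundary of Cai et al. (2017) is $t\gtrsim\sqrt r$, up to a logarithmic term; see also Chen and Xu (2016). That Gram-matrix methods gain from a long second side is known from work on bipartite block models (Florescu and Perkins, 2016; Ndaoud et al., 2022). The change of behavior at $K=\sqrt n$ parallels that found by Chin et al. (2025) and Carpentier et al. (2025) for block models without an adversary.

Our techniques draw on robust statistics. Sum-of-squares certificates for high moments are due to Barak et al. (2012), Hopkins and Li (2018) and Kothari et al. (2018). These correspond to the flat parts of the staircase. Diakonikolas et al. (2025) showed, in certifying sparse singular values, that variables selecting a few samples allow one to go below the $n^2$ samples needed by fourth-moment certificates. We use that idea at every order $k$, through a matrix whose norm we bound by the trace method for graph matrices (Ahn et al., 2016). The passage to exact recovery adapts the projection argument of Lim et al. (2017).

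The lower bound uses moment matching (Diakonikolas et al., 2017). The tradeoff $t\approx r^{1/(2k)}$ also appears in list-decodable mean estimation (Diakonikolas et al., 2018), where the outliers are arbitrary. The new point is that the hiding can be done by monotone changes alone. The low-degree computation follows Mao and Wein (2021). For the framework see Hopkins (2018) and Kunisky et al. (2019), and for its limits see Buhai et al. (2025).

## 2. Problem Setup and Algorithms

There are $n$ rows and $N\ge n$ columns. The ground truth consists of $s\ge1$ bi-clusters $S_c\times T_c$, with disjoint row sets of size $K\ge2$ and disjoint column sets of size $L$. They may or may not cover all rows and columns. We write $r=n/K$ and assume

$$N/(2r)\le L\le 2N/r .\tag{2}$$

In particular $L\ge K/2$. The numbers $K,L,s$ are known. Let $Y^*\in\{0,1\}^{n\times N}$ be the indicator of the union of the bi-clusters, and let $J$ be the all-one matrix.

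Labels are independent, with law $\mu$ where $Y^*_{ij}=1$ and law $\nu$ elsewhere. A weight function $w$, such as the log-likelihood ratio, turns them into a real matrix $W^0$. We assume that the centered weights have $L^q$ norm at most $\sigma\sqrt q$ for all $q\ge1$, under both laws. Put $\delta=(\mathbb E_\mu w-\mathbb E_\nu w)/\sigma>0$. Our program is unaffected by shifting or rescaling the weights, so we may write

$$W^0=\delta Y^*+Z,\qquad \mathbb EZ_{ij}=0,\qquad \|Z_{ij}\|_{L^q}\le\sqrt q,$$

with independent $Z_{ij}$. In the *Gaussian model* the $Z_{ij}$ are standard normal.

A *monotone adversary* sees $Y^*$ and $W^0$. It outputs any $W$ with $W_{ij}\ge W^0_{ij}$ where $Y^*_{ij}=1$, and $W_{ij}\le W^0_{ij}$ elsewhere. The task is to find $Y^*$ from $W$.

We describe a single bi-cluster by variables $a\in\mathbb R^n$ and $b\in\mathbb R^N$ subject to

$$a_i^2=a_i,\qquad b_j^2=b_j,\qquad \textstyle\sum_ia_i=K,\qquad\sum_jb_j=L.\tag{3}$$

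A *pseudo-expectation of degree $d$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on polynomial multiples of the equations (3). Our program is

$$\begin{aligned}\max_{Y,\ \tilde{\mathbb E}}\quad&\langle W,Y\rangle\\ \text{s.t.}\quad&Y=s\,\tilde{\mathbb E}[ab^\top],\qquad 0\le Y_{ij}\le1\ \ \forall (i,j).\end{aligned}\tag{4}$$

This is a semidefinite program of size $N^{O(d)}$. The uniform distribution on the true bi-clusters shows that $Y^*$ is feasible.

The following observation underlies Theorem 6 of Lim et al. (2017).

**Lemma 1 (Monotonicity)** *For every $Y\in[0,1]^{n\times N}$ and every monotone adversary, $\langle W,Y^*-Y\rangle\ge\langle W^0,Y^*-Y\rangle$.*

**Proof** The matrices $W-W^0$ and $Y^*-Y$ are both nonnegative on the bi-clusters and both nonpositive elsewhere. ∎

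## 3. Theoretical Results

For integers $\kappa\ge1$ define

$$\tau_\kappa=r^{1/(2\kappa)}\max\big\{1,(m^\kappa/N)^{1/(4\kappa)}\big\},$$

and put $\tau_0=\infty$. Then (1) reads $t^*=\min\{\sqrt K,\tau_{k-1},\tau_k\}$. Throughout, $C$ denotes a constant that depends only on $k$ and may change from line to line.

**Theorem 2 (Main)** *For every $k$ there are constants $C_k$ and $d_k$ with the following property. In the model of Section 2, suppose that*

$$t\ge C_k\,t^*\log^2N.$$

*Then with probability at least $1-N^{-10}$, for all monotone adversaries and all $Y$ feasible for program (4) at degree $d_k$,*

$$\langle W,Y^*-Y\rangle\ge\tfrac\delta4\|Y-Y^*\|_1 .$$

*In particular, $Y^*$ is the unique optimal solution.*

Here $\|\cdot\|_1$ is the entrywise norm. The margin shows that an approximately optimal solution can be rounded to $Y^*$. The proof is in Section 5.

The two factors in $\tau_\kappa$ have separate meanings. A bi-cluster adds about $t^{2\kappa}/r$ to the $2\kappa$-th moment of the columns in its direction. If this is much less than one, the adversary can cancel it. If it is much less than $\sqrt{m^\kappa/N}$, low-degree methods cannot find it in the noise.

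### 3.1 A Matching Lower Bound

**Theorem 3 (Converse)** *Let $n\to\infty$ with $k$ bounded. Let $D\ge1$ be such that $t_D:=t^*/(\sqrt D\log N)\ge\log N$. Consider the Gaussian model with $s=1$ and $t\le t_D$. Let $S$ be a uniform $K$-subset of the rows, and let $T$ contain each column independently with probability $1/r$.*

*There is a monotone adversary such that the following holds. Let $\mathbb P$ be the law of $W+(t_D/\sqrt K)J$, and let $\mathbb Q$ be the law of a standard Gaussian matrix.*

*(a) Uniformly over polynomials $f$ of degree at most $D$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

*(b) Suppose a polynomial-time algorithm recovers $Y^*$ with probability $1-o(1)$, uniformly over all $L$ satisfying (2) and all monotone adversaries. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$.*

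The proof is in Appendix A. Polylogarithmic $D$ is the usual proxy for polynomial time, and in that range Theorems 2 and 3 match up to logarithmic factors. When $t^*$ is a power of $N$ and $t$ is polynomially smaller, the bound holds up to degree $N^{\Omega(1)}$.

### 3.2 Two Benchmarks

The next statement uses standard arguments, given in Appendix B. It shows that the obstruction in Theorem 3 needs both the adversary and the limit on computation. Put

$$t_0=(r^2m/N)^{1/4}.$$

**Proposition 4 (Benchmarks)** *Consider the Gaussian model with $s=1$ and $N\to\infty$.*

*(a) Without an adversary, a polynomial-time algorithm recovers $Y^*$ with probability $1-o(1)$ if $t\ge\max\{1,t_0\}\log N$.*

*(b) Exhaustive search recovers $Y^*$ against all monotone adversaries, with probability $1-o(1)$, if $t\ge6\sqrt{\log N}$.*

## 4. Consequences and Applications

### 4.1 The Staircase

Suppose $K\ge\sqrt n$. Then $t^*=\sqrt r$ throughout $n\le N\le K^2$. In this range the singular-value condition is already optimal for robust recovery, in the sense of Theorem 3, and extra columns do not help. Beyond it $t^*$ decreases, reaches $r^{1/4}$ at $N=n^2$, stays flat for a while, and reaches $r^{1/6}$ at $N=n^3$. The pattern then repeats.

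The table gives exponents of $n$ for $r=n^{1/3}$.

| $N$ | $n$ | $n^{4/3}$ | $n^{5/3}$ | $n^2$ | $n^{8/3}$ | $n^3$ |
|---|---|---|---|---|---|---|
| Singular-value condition $\sqrt r$ | 1/6 | 1/6 | 1/6 | 1/6 | 1/6 | 1/6 |
| Robust threshold $t^*$ | 1/6 | 1/6 | 1/8 | 1/12 | 1/12 | 1/18 |
| No adversary, $\max\{1,t_0\}$ | 1/6 | 1/12 | 0 | 0 | 0 | 0 |

**Corollary 5 (Polynomial Price)** *Let $r\asymp n^\beta$ and $N\asymp n^\gamma$, with $0<\beta<1$ and $\gamma>\max\{1,2\beta\}$. Then $t^*\ge n^c\max\{1,t_0\}$ for some $c>0$ and all large $n$.*

**Proof** Here $k$ is bounded, and $t^*\ge\min\{\sqrt K,r^{1/(2k)}\}$ is at least a positive power of $n$. Since $t_0=m^{1/4}(r/\sqrt N)^{1/2}$, we also have

$$\sqrt K\ge t_0(\sqrt N/r)^{1/2},\qquad \tau_1\ge t_0(N/m)^{1/4},\qquad \tau_\kappa\ge t_0(\sqrt N/r)^{1/4}\quad(\kappa\ge2).$$

Both $\sqrt N/r$ and $N/m$ grow as powers of $n$. ∎

### 4.2 Dense Bipartite Block Models

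Consider binary labels with edge probability $p>1/2$ inside the bi-clusters and $1/2$ outside. The adversary may add edges inside and delete edges outside. Theorem 2 applies with $\delta\asymp p-1/2$.

Conversely, let $\Phi$ be the normal distribution function. The entrywise map $W\mapsto\mathbf 1\{W>0\}$ turns the Gaussian model into this one with $p=\Phi(\delta)$, and it preserves monotone changes. For $\delta\le1$, a robust algorithm for the block model below the level of Theorem 3 would therefore give the test in part (b).

### 4.3 Convex Relaxations Without an Adversary

Consider any method that maximizes $\langle W-cJ,Y\rangle$ over a set $\mathcal C\subseteq[0,1]^{n\times N}$, where $c$ and $\mathcal C$ do not depend on the data. By Lemma 1, if $Y^*$ is its unique optimum on the unmodified data, it remains so under every monotone adversary.

Suppose such a method ran in polynomial time and were exact in the *ordinary* Gaussian model with $s=1$, for all $L$ in (2), at some $t\le t_D$. It would then yield the test in Theorem 3(b). Unless that test exists, every efficient method of this form is polynomially weaker than the algorithm of Proposition 4(a) throughout the range of Corollary 5. Among such methods, program (4) is then optimal up to logarithmic factors.

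## 5. Proof of Theorem 2

### 5.1 Notations

For polynomials in $(a,b)$, write $F\equiv G$ if $F-G$ is a combination of the equations (3). Write $F\preceq G$ if $G-F$ is a sum of squares plus such a combination. All degrees below are bounded in terms of $k$. We choose $d_k$ larger than all of them, so that $F\preceq G$ implies $\tilde{\mathbb E}F\le\tilde{\mathbb E}G$.

These inequalities may be added, and multiplied by any polynomial that is $\succeq0$. We also use the following standard rules.

- A nonnegative univariate polynomial, evaluated at any polynomial, is $\succeq0$.
- For polynomial vectors $U,V$, a symmetric matrix $M$ and $\lambda>0$, we have $V^\top MV\preceq\|M\|\,\|V\|^2$ and $2\langle U,V\rangle\preceq\lambda\|U\|^2+\|V\|^2/\lambda$.
- If $\pm F\preceq x$ and $\pm G\preceq x'$ for constants $x,x'$, then $\pm FG\preceq xx'$.

Let $P=K^{-1}\sum_c1_{S_c}1_{S_c}^\top$ and $Q=L^{-1}\sum_c1_{T_c}1_{T_c}^\top$ be the projections onto the true row and column groups. Put

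$$\alpha_c=\frac1K\sum_{i\in S_c}a_i,\qquad\beta_c=\frac1L\sum_{j\in T_c}b_j,\qquad\varepsilon_a=1-\sum_c\alpha_c^2,\qquad\varepsilon_b=1-\sum_c\beta_c^2,$$

and

$$z=(I-P)a/\sqrt K,\qquad \tilde b=(I-Q)b,\qquad y_j=\sum_iz_iZ_{ij}.$$

Then $\|z\|^2\equiv\varepsilon_a$ and $0\preceq\varepsilon_a\preceq1$.

The absolute values of $\tilde b_j$ and $z_i$ are themselves polynomials:

$$\omega_j=b_j(1-(Qb)_j)+(1-b_j)(Qb)_j,\qquad \upsilon_i=\frac{a_i(1-(Pa)_i)+(1-a_i)(Pa)_i}{\sqrt K}.$$

Indeed, $\tilde b_j\equiv(2b_j-1)\omega_j$ and $z_i\equiv(2a_i-1)\upsilon_i$. Since $0\preceq\alpha_c,\beta_c\preceq1$, we have $0\preceq\omega_j,\upsilon_i\preceq1$. Summing, and using $\sum_c\alpha_c\preceq1$ and $\sum_c\beta_c\preceq1$, gives

$$\Omega:=\sum_j\omega_j\preceq2L\varepsilon_b,\qquad\sum_i\upsilon_i\preceq2\sqrt K\,\varepsilon_a.\tag{5}$$

For a tuple $I$ of rows, let $z_I$, $\upsilon_I$ and $Z_{Ij}$ denote the corresponding products. Note that $\pm z_I\preceq\upsilon_I$.

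Fix $\kappa\in\{k-1,k\}$ with $\kappa\ge1$, and set $\tau=C_0\tau_\kappa\log^2N$ for a large constant $C_0$. The constants $C$ do not depend on $C_0$. By (2),

$$\tau_\kappa^{2\kappa}L\ge\tfrac12\max\big\{N,\sqrt{Nm^\kappa}\big\}.\tag{6}$$

We work on the event that

$$\begin{gathered}\|Z\|_\infty\le\Lambda:=C\sqrt{\log N},\qquad\|Z\|^2\le CN,\qquad\|PZ+ZQ-PZQ\|_\infty\le C\sqrt{\log N/K},\\ \max_{I\in[n]^{2\kappa}}\Big|\sum_j(Z_{Ij}-\mathbb EZ_{Ij})\Big|\le C\sqrt N\log^{\kappa+1}N.\end{gathered}\tag{7}$$

The first three are standard sub-Gaussian bounds (Vershynin, 2018). For the last, the Marcinkiewicz–Zygmund and Hölder inequalities bound the $L^q$ norm of each sum by $C\sqrt N\,q^{\kappa+1/2}$. We take $q\asymp\log N$ and use a union bound. With suitable constants, (7) fails with probability at most $N^{-10}/2$.

### 5.2 Preliminary Lemmas

The first lemma compares powers of $y_j$ with their multilinear parts.

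**Lemma 6** *Let $F=\sum_{I\in[n]^d}\varphi_Iz_IZ_{Ij}$, where $|\varphi_I|\le1$ and $\varphi_I$ depends only on which coordinates of $I$ coincide. Let $\varphi_0$ be its value on tuples with distinct coordinates. For every even $p\ge d$ there is a constant $C_p$ such that*

$$\pm y_j^{p-d}\big(F-\varphi_0y_j^d\big)\preceq\tfrac12y_j^p+C_p\Lambda^p.$$

**Proof** Write $y=y_j$. Apply Möbius inversion over the partitions of $[d]$. The left side becomes a linear combination, with boundedly many bounded coefficients, of terms $y^{p-e}\Pi$. Here $2\le e\le d$, and $\Pi$ is a product of power sums $\sum_i(z_iZ_{ij})^g$ whose orders $g\ge2$ add up to $e$.

Each power sum satisfies $\pm\sum_i(z_iZ_{ij})^g\preceq\Lambda^g\sum_i\upsilon_i^2\preceq\Lambda^g$. Hence $\pm\Pi\preceq\Lambda^e$.

If $e$ is even, then $\pm y^{p-e}\Pi\preceq\Lambda^ey^{p-e}$. If $e$ is odd, multiply $\pm2y\Pi\preceq\Lambda^{e-1}y^2+\Lambda^{e+1}$ by the square $y^{p-e-1}$. In both cases we are left with terms $\Lambda^{e'}y^{p-e'}$, where $e'$ is even and $2\le e'\le p$. For any $\eta>0$, each of these is $\preceq\eta y^p+C_{\eta,p}\Lambda^p$. Take $\eta$ small. ∎

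The second lemma is the main random-matrix estimate. Let $\kappa\ge2$, and let $\chi$ be a uniformly random coloring of the rows with classes $R_1,\dots,R_\kappa$. Define a symmetric matrix, indexed by pairs $(j,I)$ with $I\in R_1\times\dots\times R_{\kappa-1}$, by

$$M_\chi[(j,I),(j',I')]=\mathbf 1\{j\ne j'\}\;Z_{Ij'}\,Z_{I'j}\sum_{i\in R_\kappa}Z_{ij}Z_{ij'}.$$

The indices are crossed: $I$ is paired with $j'$, and $I'$ with $j$. This removes the large eigenvalues that individual columns would otherwise create.

**Lemma 7** *If $\kappa\ge2$ and $N\ge n^{\kappa-1}$, then with probability at least $1-N^{-10}/2$,*

$$\mathbb E_\chi\|M_\chi\|\le C\log^{2\kappa+1}N\cdot\max\big\{N,\sqrt{Nn^\kappa}\big\}.$$

**Proof** Put $\bar n=\max\{n,N^{1/\kappa}\}$. Then $\bar n^{\kappa-1}\le N\le\bar n^\kappa$, and the maximum in the statement equals $\sqrt{N\bar n^\kappa}$.

Fix $\chi$ and an even integer $q\asymp\log N$. The trace of $M_\chi^q$ is a sum over cyclic sequences $(j_\ell,I_\ell,i_\ell)_{\ell\in\mathbb Z_q}$, with $j_\ell\ne j_{\ell+1}$ and $i_\ell\in R_\kappa$, of

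$$\prod_\ell Z_{I_\ell j_{\ell+1}}\,Z_{I_{\ell+1}j_\ell}\,Z_{i_\ell j_\ell}\,Z_{i_\ell j_{\ell+1}}.$$

This product has $2\kappa q$ factors, so its expectation is at most $(2\kappa q)^{\kappa q}$ in absolute value. The expectation vanishes unless every entry of $Z$ that occurs does so at least twice. Consider a sequence for which this holds. Let $x$ be its number of distinct columns, and let $x_c$ be its number of distinct rows of color $c$. Regard entries of $Z$ as edges of a bipartite graph.

For $c<\kappa$, the $2q$ factors of color $c$ form two closed walks. One passes through the columns $j_\ell$ with $\ell$ even, and the other through those with $\ell$ odd. Their union has at most two components and at most $q$ distinct edges. Hence $x+x_c\le q+2$.

The $2q$ factors of color $\kappa$ form one closed walk, so $x+x_\kappa\le q+1$. The two such factors in a single step are different entries, because $j_\ell\ne j_{\ell+1}$. Each row of color $\kappa$ must therefore occur in at least two steps, and $x_\kappa\le q/2$.

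There are at most $q^{(\kappa+1)q}$ patterns of coincidences among the indices. Each has at most $N^x\bar n^{x_1+\dots+x_\kappa}$ realizations. If $x\le q/2$, this number is at most

$$(N/\bar n^{\kappa-1})^x\,\bar n^{(\kappa-1)(q+2)+q/2}\le(N\bar n^\kappa)^{q/2}\,\bar n^{2\kappa}.$$

If $x>q/2$, it is at most

$$(N/\bar n^\kappa)^x\,\bar n^{\kappa(q+2)}\le(N\bar n^\kappa)^{q/2}\,\bar n^{2\kappa}.$$

Since $\bar n^{2\kappa}\le N^4$, we obtain

$$\mathbb E_Z\mathbb E_\chi\|M_\chi\|^q\le N^4\big(Cq^{2\kappa+1}\sqrt{N\bar n^\kappa}\big)^q.$$

The inequalities of Markov and Jensen complete the proof. ∎

We can now bound the noise by a quantity that is *linear* in the errors $\varepsilon_a$ and $\varepsilon_b$. Linearity is what gives exact recovery.

**Lemma 8 (Certificate)** *With probability at least $1-N^{-10}$, the event (7) holds and*

$$\sum_j\tilde b_jy_j\preceq C\tau L(\varepsilon_a+\varepsilon_b).$$

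**Proof** For even $p\ge2$ and real $x$ we have $x\le\tau+\tau^{1-p}x^p$. Apply this to $x=(2b_j-1)y_j$ and multiply by $\omega_j$. Summing gives

$$\sum_j\tilde b_jy_j\preceq\tau\Omega+\tau^{1-p}X,\qquad X:=\sum_j\omega_jy_j^p.$$

By (5), it suffices to prove, for some even $p\le2\kappa$,

$$X\preceq C\tau^p(L\varepsilon_a+\Omega).\tag{8}$$

*Case 1: $K^2\le n$.* Take $p=2\kappa$. Then

$$X\preceq\sum_jy_j^p=\sum_Iz_I\sum_j\mathbb EZ_{Ij}+\sum_Iz_I\sum_j(Z_{Ij}-\mathbb EZ_{Ij}).$$

In the first sum, only tuples in which every index is repeated contribute. For such a tuple, $\pm z_I$ is dominated by the product of $z_i^2$ over its distinct indices. The first sum is therefore $\preceq CN(\varepsilon_a+\dots+\varepsilon_a^\kappa)\preceq CN\varepsilon_a$.

By (5) and (7), the second sum is

$$\preceq C\sqrt N\log^{\kappa+1}N\,\Big(\sum_i\upsilon_i\Big)^{p}\preceq C\sqrt N\,K^\kappa\log^{\kappa+1}N\;\varepsilon_a.$$

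As $m=K^2$, inequality (8) follows from (6).

*Case 2: $K^2>n$ and $\kappa=1$.* Take $p=2$. Then $X\preceq\|Z^\top z\|^2\preceq CN\varepsilon_a$, and (8) follows from (6).

*Case 3: $K^2>n$ and $\kappa\ge2$.* Now $m=n$, $r<\sqrt n$ and $N\ge n^{\kappa-1}$, so Lemma 7 applies. Let $e\in\{0,1\}$ be such that $p=\kappa+e$ is even. Let $\theta$ be a small constant, fixed below. For $C_0$ large enough, we claim that $\Lambda\le\tau$ and

$$\mathbb E_\chi\|M_\chi\|\le\theta\tau^{2\kappa}L,\qquad(n\Lambda^2)^{p/2}\le\theta\tau^pL.\tag{9}$$

The first inequality follows from Lemma 7 and (6).

For the second, put $L_0=N/r\le2L$. It is enough to show that $(n/\tau_\kappa^2)^{p/2}\le L_0$. By the definition of $\tau_\kappa$,

$$(n/\tau_\kappa^2)^\kappa\le L_0\sqrt{n^\kappa/N}\le L_0\sqrt n.$$

If $\kappa$ is even, then $p/(2\kappa)=1/2$, and the claim follows from $L_0\ge K>\sqrt n$. If $\kappa$ is odd, then $\kappa\ge3$ and $p/(2\kappa)\le2/3$. The claim then follows from $L_0\ge n^2/r\ge n$.

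Let $f_j$ be the sum of $z_IZ_{Ij}$ over $\kappa$-tuples with distinct coordinates, and put $v_j=\omega_jy_j^e$. Lemma 6 gives $y_j^p\preceq2y_j^ef_j+C\Lambda^p$. Hence

$$X\preceq2\sum_jv_jf_j+C\Lambda^p\Omega.\tag{10}$$

For a coloring $\chi$, define

$$\pi_j=\prod_{c<\kappa}\ \sum_{i\in R_c}z_iZ_{ij},\qquad (G_\chi)_i=\mathbf 1\{i\in R_\kappa\}\sum_jv_j\pi_jZ_{ij}.$$

A tuple lies in $R_1\times\dots\times R_\kappa$ with probability $\kappa^{-\kappa}$ if its coordinates are distinct, and with probability zero otherwise. Therefore

$$\sum_jv_jf_j=\kappa^\kappa\,\mathbb E_\chi\langle z,G_\chi\rangle\preceq C\Big(\tau^pL\,\varepsilon_a+\frac{\mathbb E_\chi\|G_\chi\|^2}{\tau^pL}\Big).\tag{11}$$

Put $V_{(j,I)}=v_jz_I$. Separating equal and unequal columns gives

$$\|G_\chi\|^2=V^\top M_\chi V+\sum_jv_j^2\pi_j^2\sum_{i\in R_\kappa}Z_{ij}^2 .$$

For the first term, we use $\omega_j^2\preceq\omega_j$ and $y_j^{2e}\preceq\tau^{2e}(1+\tau^{-p}y_j^p)$ to get

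$$\|V\|^2\preceq\sum_jv_j^2\preceq\tau^{2e-p}(X+\tau^p\Omega).$$

Since $2\kappa+2e-p=p$, the first inequality in (9) yields

$$\mathbb E_\chi V^\top M_\chi V\preceq\theta\tau^pL\,(X+\tau^p\Omega).$$

For the second term, Lemma 6 with degree $2\kappa-2$ gives $\mathbb E_\chi\pi_j^2\preceq C(y_j^{2\kappa-2}+\Lambda^{2\kappa-2})$. Also $y_j^2\preceq n\Lambda^2$ by Cauchy–Schwarz. The average of the second term over $\chi$ is therefore

$$\preceq Cn\Lambda^2\sum_j\omega_j\big(y_j^{2p-2}+\Lambda^{2p-2}\big)\preceq C(n\Lambda^2)^{p/2}(X+\Lambda^p\Omega)\preceq C\theta\tau^pL\,(X+\tau^p\Omega).$$

Substituting these two bounds into (11) and (10), we obtain

$$X\preceq C\tau^p(L\varepsilon_a+\Omega)+C\theta X.$$

Choose $\theta$ so that $C\theta\le1/2$, and rearrange. This proves (8). ∎

### 5.3 Completing the Proof

By Lemma 1 it suffices to treat $W=W^0$. Let $Y$ be feasible, and let $\Xi=\langle J-Y^*,Y\rangle$ be its mass outside the bi-clusters. Both $Y$ and $Y^*$ have total mass $sKL$, so $\|Y-Y^*\|_1=2\Xi$ and

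$$\langle W^0,Y^*-Y\rangle=\delta\,\Xi-\langle Z,Y-Y^*\rangle.\tag{12}$$

If $t^*=\sqrt K$, then $\delta\ge C_k\log^2N\ge4\Lambda$. The bound $\langle Z,Y-Y^*\rangle\le2\Lambda\Xi$ then proves the theorem.

Otherwise choose $\kappa$ with $t^*=\tau_\kappa$. Split

$$Z=(PZ+ZQ-PZQ)+(I-P)Z(I-Q).$$

By (7), the first part contributes at most $C\,\Xi\sqrt{\log N/K}$ to $\langle Z,Y-Y^*\rangle$. The second part is orthogonal to $Y^*$. By Lemma 8, it contributes

$$s\sqrt K\;\tilde{\mathbb E}\sum_j\tilde b_jy_j\le C\tau s\sqrt K\,L\;\tilde{\mathbb E}[\varepsilon_a+\varepsilon_b].$$

Now $\varepsilon_a+\varepsilon_b\preceq2(1-\sum_c\alpha_c\beta_c)$, and $sKL\,\tilde{\mathbb E}[1-\sum_c\alpha_c\beta_c]=\Xi$. Altogether,

$$\langle Z,Y-Y^*\rangle\le C\,\Xi\,\big(\sqrt{\log N}+\tau\big)/\sqrt K.$$

For $C_k$ large this is at most $\delta\Xi/2$. Equation (12) now gives the theorem. ∎

## 6. Conclusion

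For bi-clusters of equal size and proportional shape, formula (1) gives the signal at which monotone-robust recovery becomes possible in polynomial time, up to logarithmic factors and in the low-degree sense. Higher-order convex programs do benefit from extra columns, but only in steps, and polynomially less than non-robust methods.

Three questions remain open. Our lower bound plants a single bi-cluster, and we have not proved it for a partition that covers every row and column. For very sparse labels the sub-Gaussian parameter is wasteful, and we make no claim of optimality there. Finally, it would be valuable to replace the low-degree evidence by a reduction from a standard hardness assumption.

## Appendix A. Proof of Theorem 3

We first note that $t^*\le\sqrt r$. Hence $t^*\le m^{1/4}$: if $m=K^2$ use $t^*\le\sqrt K$, and otherwise use $r<\sqrt n$. The assumption $t_D\ge\log N$ gives $r,K\ge\log^4N$. In particular, $|T|$ satisfies (2) with probability $1-o(1)$. Put $\delta_D=t_D/\sqrt K\ge\delta$.

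### A.1 A Distribution with Gaussian Moments

Let $\phi$ be the standard normal density, and let $H_d$ be the orthonormal Hermite polynomials. The mean of $H_d$ under $\mathcal N(x,1)$ is $x^d/\sqrt{d!}$. Consider

$$\mathcal A=\Big(1-\frac2r\Big)(1+h)\phi+\frac1r\,\mathcal N(3t_D,1)+\frac1r\,\mathcal N(-3t_D,1),$$

where $h$ is a polynomial of degree less than $2k$ on $[-1,1]$ and is zero elsewhere. Write $h_d=\mathbb E_{\mathcal A}H_d$.

We choose $h$ so that $\int h\phi=0$ and $h_1=\dots=h_{2k-1}=0$. This is possible because the map $h\mapsto(\int_{-1}^1hH_d\phi)_{d<2k}$ is a linear bijection that depends only on $k$. The two shifted components cancel in odd degrees. So $h=0$ if $k=1$, and otherwise

$$\|h\|_\infty\le C\,t_D^{2k-2}/r=o(1),$$

because $t^*\le r^{1/(2k-2)}$. Thus $\mathcal A$ is a probability distribution, and

$$|h_d|\le C(3t_D)^d/r\qquad(d\ge2k).\tag{13}$$

Let $\Psi$ be the increasing map that transports $\phi$ to $(1+h)\phi$. It is the identity outside $[-1,1]$, so $|\Psi(x)-x|\le2$ for all $x$.

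### A.2 The Adversary

Define the centered unit vector

$$u=\frac{1_S-\mathbf 1/r}{\sqrt{K(1-1/r)}}.$$

Its entries are $u_+=\sqrt{(1-1/r)/K}$ on $S$, and $-u_+/(r-1)$ elsewhere. Centering prevents the column sums from revealing the bi-cluster.

Let $Z_j$ be the $j$-th column of $Z$. The adversary chooses a number $\vartheta_j$ for each column, independently:

- if $j\in T$, then $\vartheta_j=3t_D$;
- if $j\notin T$, then $\vartheta_j=-3t_D$ with probability $1/(r-1)$, and otherwise $\vartheta_j=\Psi(\langle u,Z_j\rangle)-\langle u,Z_j\rangle$.

It forms the matrix $B$ with columns $B_j=Z_j+\vartheta_ju$, and outputs $W=B-\delta_DJ$. The uniform downward shift creates the room needed to move entries in both directions.

We check that these changes are monotone. We have

$$W_{ij}-W^0_{ij}=\vartheta_ju_i-\delta_D-\delta Y^*_{ij}.$$

On $S\times T$ this is nonnegative, since $3t_Du_+\ge2\delta_D$. For $i\in S$ and $j\notin T$ it is nonpositive, since $\vartheta_j\le2\le t_D$. For $i\notin S$ it is nonpositive, since $|\vartheta_ju_i|\le3\delta_D/(r-1)\le\delta_D$.

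The law of $B$ is $\mathbb P$. Given $S$, the columns of $B$ are independent. Each has law $\mathcal A$ in the direction $u$, and is independently standard Gaussian on $u^\perp$.

### A.3 Proof of Part (a)

Given $S$, the likelihood ratio with respect to $\mathbb Q$ is $\prod_j\sum_dh_dH_d(\langle u,B_j\rangle)$. Let $u'$ be an independent copy of $u$, built from a set $S'$, and put $\rho=\langle u,u'\rangle$. Under $\mathbb Q$,

$$\mathbb E\,H_d(\langle u,B_j\rangle)\,H_{d'}(\langle u',B_j\rangle)=\rho^d\,\mathbf 1\{d=d'\}.$$

Hence the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ has squared norm

$$\Gamma=\sum_{d_1+\dots+d_N\le D}\mathbb E\big[\rho^{d_1+\dots+d_N}\big]\prod_jh_{d_j}^2 .$$

By Cauchy–Schwarz, it suffices to prove $\Gamma=1+o(1)$.

We have $\rho=(|S\cap S'|-K^2/n)/(K(1-1/r))$. The central absolute moments of a hypergeometric variable are at most those of the corresponding binomial (Hoeffding, 1963, Theorem 4). Bernstein's inequality then gives, for $1\le d\le D$,

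$$\mathbb E|\rho|^d\le\Big(C\,\frac{\sqrt{dK^2/n}+d}{K}\Big)^d\le\Big(\frac{CD}{\sqrt m}\Big)^d.$$

Combining this with (13),

$$\Gamma\le\Big(1+\frac C{r^2}\sum_{d\ge2k}\Big(\frac{CDt_D^2}{\sqrt m}\Big)^d\Big)^N.$$

Since $Dt_D^2=(t^*)^2/\log^2N\le\sqrt m/\log^2N$, the series is dominated by its first term. Finally, $\tau_k^{4k}=r^2m^k/N$, so

$$\log\Gamma\le\frac{CN}{r^2m^k}\cdot\frac{(t^*)^{4k}}{\log^{4k}N}=\frac{C\,(t^*/\tau_k)^{4k}}{\log^{4k}N}=o(1).\qquad∎$$

### A.4 Proof of Part (b)

Given $B$, run the algorithm on $B-\delta_DJ$ for every $L$ allowed by (2). Accept if some run returns a $K\times L$ rectangle on which the entries of $B$ sum to at least $\delta_DKL$.

Under $\mathbb P$, the run with $L=|T|$ returns $S\times T$ with probability $1-o(1)$. The sum on this rectangle has mean at least $2\delta_DKL$ and variance $KL$. So the test accepts with probability $1-o(1)$.

Under $\mathbb Q$, there are at most $N^{K+L}\le N^{3L}$ rectangles for each $L$. Each reaches the required sum with probability at most $e^{-t_D^2L/2}$. Since $t_D\ge\log N$, the test accepts with probability $o(1)$. ∎

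## Appendix B. Proof of Proposition 4

**Part (a).** Suppose first that $K^2>n$. The assumption gives $t^2L\ge\frac12\sqrt{nN}\log^2N$. With an independent standard Gaussian matrix $G$, form the independent matrices $W^\pm=(W^0\pm G)/\sqrt2$. Standard Gaussian norm bounds give, with probability $1-o(1)$,

$$W^+(W^+)^\top-NI=\frac{t^2L}{2K}\,1_S1_S^\top+E,\qquad\|E\|\le C\big(\sqrt{nN}+t\sqrt{Ln}\big)=o(t^2L).$$

By the Davis–Kahan theorem, the top eigenvector is within $o(1)$ of $\pm1_S/\sqrt K$. Its $K$ largest coordinates in absolute value form a set $\hat S$ with $|\hat S\setminus S|=o(K)$. Since $t\ge\log N$, the $L$ largest column sums of $W^-$ over $\hat S$ identify $T$ exactly. The $K$ largest row sums of $W^0$ over $T$ then identify $S$.

Suppose next that $K^2\le n$. The assumption gives $\delta^2L\ge\frac12\sqrt N\log^2N$. With probability $1-o(1)$, every off-diagonal entry of $W^0(W^0)^\top$ equals

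$$\delta^2L\,\mathbf 1\{i,i'\in S\}+O\big(\sqrt N\log N+\delta\sqrt{L\log N}\big).$$

The error is $o(\delta^2L)$, so the largest $K(K-1)$ of these entries identify $S$. Column sums over $S$ then identify $T$.

**Part (b).** Maximize $\langle W,Y\rangle$ over indicators of $K\times L$ rectangles. By Lemma 1 we may take $W=W^0$.

A rectangle that misses $i$ rows of $S$ and $j$ columns of $T$ has $\Xi\ge\max\{iL,jK\}\ge K(i+j)/3$ entries outside $S\times T$. For this rectangle, $\langle W^0,Y^*-Y\rangle$ has law $\mathcal N(\delta\Xi,2\Xi)$. It is nonpositive with probability at most $e^{-t^2(i+j)/12}\le N^{-3(i+j)}$. There are at most $N^{2(i+j)}$ such rectangles, and summing over $i+j\ge1$ gives $o(1)$. ∎
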